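# Boundedly Many Latent Variables Suffice for Linear Gaussian Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian causal model on $k$ observed variables may contain any number of latent variables, so structure learning faces infinitely many graphs. The usual remedy, turning every latent variable into a source, changes the model. We prove that, up to closure, there are nevertheless only finitely many models. There is a computable $N(k)$ such that every directed graph with $k$ observed variables, with arbitrary latent structure and arbitrary feedback, is equivalent to one with at most $N(k)$ latent variables. The equivalence covers observational distributions and interventions on observed variables. The proof discards linearly dependent rank-one terms, a step resembling the merging criterion of Massidda, Bacciu and Magliacane, and combines this with the directed grid theorem and with cycle reversals. We also show that $N(k)$ must grow at least exponentially.

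## 1 Introduction

In psychometrics, economics and biology, a few measured variables are driven by many unmeasured ones. These can confound the measurements, mediate between them, and regulate each other through feedback. A method that learns such a system has to decide how many latent variables to consider.

When mechanisms and latent state spaces are unrestricted, acyclic graphs define only finitely many models on $k$ observed variables, because all latent variables can be made sources (Evans, 2016). A similar canonical form is widely used for linear models (Hoyer et al., 2008). However, Sturma and Drton (2025) show that it does not preserve the covariance model. Learning methods restrict the latent structure (Ng et al., 2024) or take a bound on the number of latent variables as an input (Khorasani et al., 2026).

This leaves open whether any such bound is sufficient, or whether ever larger latent graphs keep producing new models on the same observed variables. Counting dimensions does not decide this, since infinitely many models could have the same dimension. To our knowledge, no bound has been published.

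We settle the question. One step of our proof resembles an idea from causal abstraction. Massidda, Bacciu and Magliacane (2026) examine the unaggregated variables that border the known ones, decompose their effect into rank-one terms, and merge variables whose effects are collinear. We apply a rank-one decomposition at every one-way cut, and discard terms whenever they are *linearly dependent*. Our contributions are as follows.

1. We identify three structures that can always be simplified: wide frontiers, large walls and long corridors (Section 3).
2. We show that every large network contains one of them, and hence reduces to bounded size without changing its possible effects (Section 4).
3. We deduce the bound $N(k)$, prove an exponential lower bound, and obtain a finite list of polynomial constraints covering all latent-variable graphs on $k$ observed variables (Section 5).

## 2 Background

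Graphs are finite and directed, and may have cycles, loops and parallel edges. Paths and cycles are directed, and "disjoint" means vertex-disjoint. Given real edge weights, possibly zero, $\Lambda_{uv}$ is the total weight of the edges $u\to v$. Closures are Euclidean.

**Definition 1 (Model).** Let $\mathcal G$ have observed vertices $O=\{1,\dots,k\}$ and latent vertices $L$. Consider the equations $x=x\Lambda+\varepsilon$, with $I-\Lambda$ and $I-\Lambda_{LL}$ invertible and with independent centered Gaussian noises of variances $\phi_v>0$. Let $s_h$ be row $h$ of $(I-\Lambda_{LL})^{-1}\Lambda_{LO}$. Eliminating $L$ gives $x_O=x_OB+u$, where
$$B=\Lambda_{OO}+\Lambda_{OL}(I-\Lambda_{LL})^{-1}\Lambda_{LO},\qquad \Omega=\operatorname{Cov}(u)=\operatorname{diag}(\phi_O)+\sum_{h\in L}\phi_h\,s_h^\top s_h .$$
The *model* $\mathcal M(\mathcal G)$ is the closure of the set of all pairs $(B,\Omega)$. Graphs with the same model are *equivalent*.

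The pair determines the observed covariance $(I-B)^{-\top}\Omega(I-B)^{-1}$ and the outcome of every well-posed hard intervention on observed variables. Equivalent graphs therefore have the same covariance matrices up to closure. By continuity, $\mathcal M(\mathcal G)$ also contains the pairs obtained with some variances equal to zero.

We first work without noise, and separate causes from effects.

**Definition 2 (Network).** An $(a,b)$-*network* $G$ has $a$ ordered inputs without incoming edges, $b$ ordered outputs without outgoing edges, and a set $H$ of hidden vertices. Each hidden vertex has in-degree at most one or out-degree at most one. The *transfer matrix* is
$$M=\Lambda_{\rm in,out}+\Lambda_{{\rm in},H}(I-\Lambda_{HH})^{-1}\Lambda_{H,\rm out},$$
and $\mathcal T(G)$ is the closure of the set of transfer matrices. An edge $e$ is *redundant* if $\mathcal T(G-e)=\mathcal T(G)$.

We use Menger's theorem and three elementary facts.

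- **Generic weights.** Excluding the zero set of a non-zero polynomial in the weights does not change $\mathcal T(G)$.
- **Walks.** As a power series, $M_{ij}$ is the sum of the weights of all walks from input $i$ to output $j$. Identities obtained by splitting walks thus hold at generic weights. A matrix of walk sums has rank at most $r$ if $r$ vertices meet all its walks. It has generic rank at least $r$ if its walks include $r$ disjoint paths.
- **Substitution.** For $U\subseteq H$, the *piece* on $U$ is the network with hidden set $U$ in which each edge entering or leaving $U$ gets its own input or output. Replacing a piece by one with the same $\mathcal T$ preserves $\mathcal T(G)$. Indeed, after eliminating $U$, the matrix $M$ depends on the piece only through its transfer matrix, and continuously wherever the remaining system is invertible.

**Definition 3 (Moves).** A *move* deletes an edge, deletes a hidden vertex, reverses a cycle, or replaces $u\to v\to u'$ by $u\to u'$ when $v$ has no other edges. A network is *clean* if it has no loops or parallel edges, and every hidden vertex has an incoming edge, an outgoing edge, and degree at least three.

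Every network can be cleaned by moves that preserve $\mathcal T$ and do not increase the number of edges. In particular, a loop only rescales the other weights into its vertex.

**Definition 4 (Wall).** A *wall of order $n$* consists of disjoint cycles $C_1,\dots,C_n$ and disjoint paths $P_1,\dots,P_{2n}$. Each $P_i\cap C_j$ is a non-empty common subpath, and these occur on $C_j$ in the cyclic order $i=1,\dots,2n$. Odd paths meet the cycles in increasing order, and even paths in decreasing order.

**Theorem 5 (Directed Grid Theorem; Kawarabayashi and Kreutzer, 2015).** *There is a computable function $f\ge1$ with the following property. If $G$ has no wall of order $n$, then for every vertex set $W$ there is a set $S$ of at most $f(n)$ vertices such that each strong component of $G-S$ contains at most half of $W$.*

This is the separator form of the theorem. A set $W$ without such an $S$ defines a haven, which forces large directed treewidth (Johnson et al., 2001), which forces a wall. Hatzel et al. (2024) give an explicit bound.

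## 3 Theory of Redundant Latent Structure

Deleting edges and merging collinear variables are not enough to bound the size of a graph.

**Example 6 (Feedback Chain).** Take latent vertices $h_1\rightleftarrows h_2\rightleftarrows\dots\rightleftarrows h_m$, with $1\to h_1\to3$ and $2\to h_m\to4$. Deleting any edge of the chain forces $B_{14}=0$ or $B_{23}=0$. The latent vertices have different pairs of children, so their outgoing weights are not collinear. This holds for arbitrarily large $m$.

### 3.1 Wide Frontiers

Let $S$ be a vertex set, and split the remaining vertices into $\Pi$ and $\Pi'$ with no edge from $\Pi'$ to $\Pi$. We call the set of edges from $\Pi$ to $\Pi'$ a *frontier of order $|S|$*. Once the variables in $S$ are treated as known, each frontier edge contributes a rank-one matrix, and these contributions add up.

**Lemma 7 (Rank-One Thinning).** *Let $F$ be a frontier of order $s$ in an $(a,b)$-network $G$. Then*
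$$\mathcal T(G)=\bigcup_{F'\subseteq F,\ |F'|\le(a+s)(b+s)}\mathcal T\big(G-(F\setminus F')\big).$$

*Proof.* See Appendix A.1. ∎

### 3.2 Large Walls

A network with much feedback need not have a wide frontier of small order. In a wall, however, a small region can apply any linear map to the signals that reach it. Further edges in that region add nothing.

**Lemma 8 (Walls).** *There is a computable $n_1(a,b)$ such that every $(a,b)$-network with a wall of order $n_1$ has a redundant edge.*

*Proof.* See Appendix A.2. ∎

### 3.3 Long Corridors

Example 6 has neither structure. To shorten it, we solve some equations for different variables.

**Lemma 9 (Cycle Reversal).** *Reversing a cycle preserves $\mathcal T(G)$. If noises are added at the hidden vertices and the weights on the cycle are non-zero, the reversed network produces the same outputs after a permutation and rescaling of these noises.*

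*Proof.* See Appendix A.3. ∎

A *corridor of width $w$ and length $n$* is a chain $A_0\supsetneq\dots\supsetneq A_n$ of sets of hidden vertices, each joined to its complement by at most $w$ edges, counting both directions.

**Lemma 10 (Corridors).** *There is a computable $n_2(w)$ with the following property. If a clean network has a corridor of width $w$ and length $n_2(w)$, then it has a redundant edge after reversing some, possibly no, disjoint cycles.*

*Proof.* See Appendix A.4. ∎

## 4 Computing Bounded Networks

Theorem 5 only separates strong components, and many edges may run between them. These edges form frontiers, so Lemma 7 controls them. The three structures therefore cover all large networks. Write $f=f(n_1(a,b))$.

**Lemma 11 (Trichotomy).** *For all $a,b,c$ there are computable $w$ and $n_3(a,b,c)$ such that every clean $(a,b)$-network with more than $n_3$ hidden vertices has (i) a wall of order $n_1$, (ii) a frontier of order at most $f$ with more than $c$ edges, or (iii) a corridor of width $w$ and length $n_2(w)$.*

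*Proof.* See Appendix A.5. ∎

This suggests the following procedure. It is effective because equality of semialgebraic sets is decidable, by the Tarski–Seidenberg theorem.

> **Algorithm 1 (Network Reduction).**
> 1. Clean $G$.
> 2. If some edge is redundant after reversing some, possibly no, disjoint cycles, then reverse them, delete the edge, and return to step 1.
> 3. Output $G$.

In Lemma 7, the surviving edges depend on the weights. We therefore use the trichotomy twice: first to count the possible sets $\mathcal T(G)$, and then to find an edge that is redundant for all weights.

**Theorem 12 (Bounded Networks).** *There are computable $q(a,b)$ and $n(a,b)$ such that:*

1. *the $(a,b)$-networks have at most $q(a,b)$ different sets $\mathcal T(G)$;*
2. *Algorithm 1 preserves $\mathcal T(G)$ and outputs a network with at most $n(a,b)$ hidden vertices.*

*Proof.* See Appendix A.6. ∎

## 5 Bounded Equivalents of Latent-Variable Graphs

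In a causal model every latent variable has its own noise, so the number of inputs is unbounded. We show that boundedly many noises suffice, and that restoring noise to the reduced network does not enlarge the model.

**Theorem 13 (Sufficient Number of Latent Variables).** *There is a computable $N(k)$ such that every graph with $k$ observed vertices is equivalent to one with at most $N(k)$ latent vertices. The latter can be chosen acyclic if the former is acyclic. In particular, there are finitely many models on $k$ observed variables.*

*Proof.* See Appendix A.7. ∎

Although each model has dimension $O(k^2)$, no polynomial bound is possible.

**Proposition 14 (Lower Bound).** *For $k\ge4$, put $m=\binom{k}{\lfloor k/2\rfloor}$. Then $N(k)\ge m$, and there are at least $2^m$ models.*

*Proof.* See Appendix A.8. ∎

**Corollary 15 (Finite Constraint List).** *For each $k$ there is a finite set of polynomials such that, for every graph with $k$ observed vertices, a subset generates the ideal of polynomials vanishing on its covariance matrices. Moreover, an algorithm can list all models on $k$ observed variables.*

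*Proof.* Equivalent graphs have the same ideal, so choose finitely many generators for each model. For the list, enumerate the graphs without parallel edges that have at most $N(k)$ latent vertices, and compare their models by Tarski–Seidenberg. ∎

## 6 Related Work

Finite descriptions were known for parts of a model. Ancestral graphs capture the conditional independences of acyclic latent-variable graphs (Richardson and Spirtes, 2002). Kratsch and Wahlström (2020) preserve all minimum cuts between terminal sets with polynomially many vertices, and hence the generic ranks of all submatrices of a transfer matrix. Neither result covers inequalities or further equations, such as the pentads of factor analysis (Drton et al., 2007). Ng et al. (2024) give an exact edge-removal rule for latent variables with identical parents and children.

For noiseless networks, Postnikov (2006) obtains a finite classification in the planar case with positive weights. Iwama et al. (2008) bound the number of coding vertices in acyclic networks with a fixed number of source–sink pairs, over a field of fixed size. Theorem 12 holds over the reals and needs neither planarity nor acyclicity.

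Several of our tools are borrowed. Lemma 7 thins rank-one terms, which resemble those of Massidda et al. (2026), with Carathéodory's elimination argument. Cycle reversal is a known equivalence (Lacerda et al., 2008; Ghassami et al., 2020), and path reversal is Postnikov's change of orientation. Lemma 8 follows the irrelevant-vertex strategy of Robertson and Seymour (1995). Its rerouting step and Lemma 17 are standard in graph structure theory.

## 7 Conclusion

We proved that a number of latent variables depending only on $k$ expresses every linear Gaussian causal model on $k$ observed variables, even with feedback. Structure learning over all latent graphs is therefore a choice among finitely many models.

The result has two limits. It concerns closures, and we do not claim that the images of the parametrizations agree at every boundary point. Also, our bound is a tower of exponentials and has no practical use. The true growth of $N(k)$ remains open, as does the question whether polynomially many latent variables preserve the polynomial constraints alone.

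## Appendix A. Proofs

Lemmas 16–19 are stated and proved in Appendix B.

### A.1 Lemma 7

Let $S_0$ be the set of hidden vertices in $S$. Fix generic weights and eliminate all other hidden vertices. This gives a matrix $Q$, with rows indexed by the inputs and $S_0$ and columns by the outputs and $S_0$, which sums the walks whose interior avoids $S$. The transfer matrix is obtained from $Q$ by eliminating $S_0$.

Such a walk cannot return from $\Pi'$ to $\Pi$, so it uses at most one edge of $F$. Hence
$$Q=Q_0+\sum_{e\in F}\lambda_e\,\alpha_e\beta_e,$$
where $Q_0$, the columns $\alpha_e$ and the rows $\beta_e$ do not depend on the weights $\lambda_e$ of $F$.

Choose $F'\subseteq F$ indexing a basis of the span of the matrices $\alpha_e\beta_e$. Then $|F'|\le(a+s)(b+s)$, and new weights supported on $F'$ give the same $Q$. The eliminated block of $I-\Lambda$ stays invertible, because it is block triangular with the weights of $F$ outside its diagonal blocks.

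This proves one inclusion, since the finite union is closed. The other follows by setting weights to zero. ∎

### A.2 Lemma 8

Put $\kappa=\max(a,b,1)$, $z=16\kappa^5+2$, and
$$n_1=(4\kappa+1)(\kappa^2+\kappa+1)+8\kappa^5+\kappa+2.$$

**Bands.** Form $4\kappa+1$ disjoint groups of consecutive cycles. Each group has $\kappa+1$ *core* cycles followed by $\kappa^2$ *spare* cycles. A *band* is a group together with the path segments between its cycles. Bands are disjoint and strongly connected.

In band $i$, let $U_i$ be the vertex set of the arcs of the core cycles from $P_1$ through $P_z$, together with the segments of $P_1,\dots,P_z$ between these arcs. The paths $P_j$ with $j>z$ avoid every $U_i$, and we call them *free*. Any set of at most $\kappa$ vertices misses an odd and an even free path.

**Ports.** Say that a set $X$ of at most $\kappa$ vertices *blocks* if, in $G-X$, no input reaches a cycle $C_j$ disjoint from $X$. The set of inputs blocks. Let $X^*$ be a smallest blocking set and $r=|X^*|$. Define $Y^*$ and $s=|Y^*|$ symmetrically for paths from the cycles to the outputs.

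The *in-ports* of $U_i$ are the first vertices of its first $r$ arcs. The *out-ports* are the last vertices of its first $s$ arcs. Call band $i$ *bad* if there are no $r$ disjoint paths from the inputs to its in-ports that otherwise avoid $U_i$.

**At most $r$ bands are bad.** This is clear for $r=0$. Otherwise, suppose that $r+1$ bands are bad. For each, Menger's theorem gives a set $X_i$ of at most $r-1$ vertices meeting all such paths. These sets have fewer than $\kappa^2$ vertices in total. So each of these bands has a spare cycle avoiding all $X_i$. Choose a *root* on it.

There are $r$ disjoint paths from the inputs to the roots. If not, a set $X$ with $|X|<r$ meets all paths from inputs to roots. It misses the cycle of some root, and that cycle is unreachable in $G-X$. Every cycle $C_j$ disjoint from $X$ reaches that cycle by a free path avoiding $X$. Thus $X$ blocks, contradicting the choice of $r$.

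In each of the $r+1$ bands, fix a spanning tree directed towards the root. Choose the $r$ disjoint paths with as few edges outside these trees as possible. The root of some band $j$ is not an endpoint.

Then no path meets band $j$. Otherwise, take a path vertex in that band that is nearest to the root in the tree, and replace the rest of its path by the tree path. This keeps the paths disjoint and discards an edge leaving the band, contradicting minimality.

One of the $r$ paths also avoids $X_j$, and it ends on a cycle $C$ avoiding $X_j\cup U_j$. The set $X_j$ misses one of the first $r$ core cycles $C'$ of band $j$, and a free path in each direction. Continue along $C$, then along a free path to $C'$, and then along $C'$ to its in-port. This walk avoids $X_j$ and meets $U_j$ only at its end, contradicting the choice of $X_j$.

**A good band.** Symmetrically, at most $s$ bands lack the corresponding paths from the out-ports to the outputs. At most $2\kappa$ bands meet $X^*\cup Y^*$. Choose a band with none of the three defects, and write $U$ for its set $U_i$.

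Fix generic weights and eliminate the hidden vertices outside $U$. This gives
$$M=M_0+E\,Q\,D,$$
where $M_0$ sums the walks avoiding $U$, $E$ sums the walks up to their first vertex in $U$, and $D$ sums the walks from their last vertex in $U$.

The band is strongly connected and avoids $X^*$, so $X^*$ meets every walk from an input to $U$. Hence $\operatorname{rank}E\le r$. The band is not bad, so the submatrix $E_0$ of in-port columns has rank $r$, and has the same column space as $E$. Likewise, the submatrix $D_0$ of out-port rows has the same row space as $D$. Therefore
$$M=M_0+E_0YD_0\qquad\text{for some }Y\in\mathbb R^{r\times s}.$$

**Realizing $Y$.** Keep the weights of edges not touching $U$, of edges from outside $U$ into in-ports, and of edges from out-ports to outside $U$. Set all other weights to zero, except on the following ladder (Lemma 16).

Its strands are the first $\kappa$ arcs. Its $m$-th ear joins two adjacent arcs along $P_{2m}$ or $P_{2m+1}$, according to the required direction. Its $m$-th marked edges lie between $P_{2m+1}$ and $P_{2m+2}$. Adjacent strands can be joined in both directions, so the ladder realizes every $r\times s$ matrix $Z$ between the ports.

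Let $K$ sum the walks from out-ports to in-ports with non-empty interior outside $U$. The new transfer matrix is
$$M_0+E_0\,Z(I-KZ)^{-1}D_0 .$$
Whenever $I+KY'$ is invertible, the choice $Z=Y'(I+KY')^{-1}$ gives $Z(I-KZ)^{-1}=Y'$. Such $Y'$ are dense. So $M$ is a limit of transfer matrices that use no edge of the last arc, and these edges are redundant. ∎

### A.3 Lemma 9

Let the cycle have edges $v_i\to v_{i+1}$ with weights $\lambda_i\ne0$. Its equations are
$$x_{i+1}=\lambda_ix_i+g_{i+1}+\varepsilon_{i+1},$$
where $g_i$ is the contribution of the other edges into $v_i$. Substitute $x_i'=x_i-g_i$.

If $v_i$ has an outgoing edge outside the cycle, then its in-degree is one, so $g_i=0$ and $x_i'=x_i$. Hence every edge outside the cycle reads an unchanged value, and the substitution is invertible. The equations become
$$x_i'=\lambda_i^{-1}x_{i+1}'-g_i-\lambda_i^{-1}\varepsilon_{i+1}. \tag{1}$$
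These are the equations of the reversed network. The change of weights is an involution on the weights that are non-zero on the cycle, so the closures agree. ∎

### A.4 Lemma 10

Let $\ell=\ell(w)$ be as in Lemma 19, and put $n_2=(2\ell+1)^{w+1}$. Arrange the parts $V_i=A_{i-1}\setminus A_i$ from left to right, with the complement of $A_0$ first and $A_{n_2}$ last. Subdivide edges so that none skips a part. This affects neither $\mathcal T$ nor the conclusion. Consecutive parts are joined by at most $w$ edges, and each $V_i$ with $1\le i\le n_2$ contains a vertex of degree at least three.

**Backward paths.** For an interval $I$ of these parts, let $\beta(I)\le w$ be the largest number of edge-disjoint paths crossing the piece on $I$ from right to left. Such paths are disjoint, by the degree condition in Definition 2. The function $\beta$ is non-increasing under inclusion.

Lemma 17 gives consecutive intervals $I_1,\dots,I_{2\ell+1}$ with union $I$, all with the same value $\beta=\beta(I)$. Let $G_I$ be the piece on $I$, and let $R$ be a family of $\beta$ disjoint right-to-left paths in it.

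**Reversal creates one-way cuts.** By Menger's theorem in $I_t$, there is a vertex set $Y_t$ of $G_I$ that contains everything to the right of $I_t$, contains nothing to its left, and has exactly $\beta$ leaving edges. Each path of $R$ must leave $Y_t$. So each leaves exactly once and never re-enters. In the network $G_I^R$ obtained by reversing $R$, no edge leaves any $Y_t$.

Put $W_t=Y_{2t-1}\setminus Y_{2t+1}$ for $1\le t\le\ell$. The set $W_t$ contains all parts of $I_{2t}$. Hence it contains a vertex of degree at least three, no edge skips it, and at most $w$ edge-disjoint paths cross it. Edges between different $W_t$ point to the right.

The piece of $G_I^R$ on $\bigcup_tW_t$ thus satisfies Lemma 19 and has a redundant edge. By substitution, this edge is redundant in $G_I^R$. By Lemma 18, it is redundant in $G_I$ after reversing disjoint cycles. A final substitution proves the claim. ∎

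### A.5 Lemma 11

Suppose that (i) and (ii) fail.

**Degrees are at most $\Delta=c+2$.** If a hidden vertex $v$ has a single parent $u$, take $S=\{u\}$ and $\Pi=\{v\}$. The resulting frontier contains all outgoing edges of $v$ except possibly $v\to u$. Vertices with a single child are symmetric. For inputs and outputs, take $S=\emptyset$.

**Small separations.** For a vertex set $A$, let $\partial A$ be the set of its vertices with a neighbor outside $A$. Given $W$, take $S$ from Theorem 5 and order the strong components of $G-S$ topologically. Let $\Pi_1$ be the longest prefix containing at most half of $W$, let $\Pi_2$ be the next component, if any, and let $\Pi_3$ be the rest.

Each $\Pi_i$ contains at most half of $W$. The edges between these sets lie in two frontiers, so $|\partial\Pi_i|\le c_1:=\Delta f+2c$.

**Building the corridor.** Put $m=\max(\Delta(a+b),\,2c_1+2\Delta)$, $w=\Delta m$, and $n_3=3^{n_2(w)}(f+3)$. Let $A_0$ be the set of hidden vertices, so that $|\partial A_0|\le m$.

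Given $A_j$ with $|\partial A_j|\le m$, apply the preceding construction to $W=\partial A_j$. Obtain $A_{j+1}$ by removing one vertex from the largest of the sets $A_j\cap\Pi_i$. Then
$$|\partial A_{j+1}|\le\tfrac m2+c_1+\Delta\le m,\qquad |A_{j+1}|\ge\tfrac13(|A_j|-f)-1 .$$
The quantity $|A_j|+(f+3)/2$ shrinks by a factor of at most three per step, so the construction lasts $n_2(w)$ steps. Each $A_j$ is joined to its complement by at most $\Delta m=w$ edges, which gives (iii). ∎

### A.6 Theorem 12

**Finiteness.** Put $c=(a+f)(b+f)$. Let $\mathcal F$ be the finite family of clean $(a,b)$-networks with at most $n_3(a,b,c)$ hidden vertices. We show, by induction on the number of edges, that every $\mathcal T(G)$ is a union of sets $\mathcal T(G')$ with $G'\in\mathcal F$.

We may assume that $G$ is clean and not in $\mathcal F$. Lemma 11 applies. In its three cases, Lemmas 8, 7 and 9–10 respectively express $\mathcal T(G)$ as a union of such sets for networks with fewer edges. This completes the induction, and we take $q=2^{|\mathcal F|}$.

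**Size of the output.** Each step of Algorithm 1 preserves $\mathcal T$, and each repetition removes an edge. Suppose that the output $G$ has more than $n(a,b):=n_3(a,b,qc)$ hidden vertices. Cases (i) and (iii) of Lemma 11 would allow another step. So $G$ has a frontier $F$ of order at most $f$ with $|F|>qc$.

The union in Lemma 7 has at most $q$ different terms. Choose one set $F'$ for each. Together they contain at most $qc$ edges, and any other edge of $F$ is redundant. This contradicts termination. ∎

### A.7 Theorem 13

**From networks to models.** Let $G$ be a $(k+p,k)$-network. Write $M_1$ for the first $k$ rows of a transfer matrix and $M_2$ for the others. Define
$$\mathcal A(G)=\text{closure of }\big\{(M_1,\ \operatorname{diag}(\delta)+M_2^\top M_2):M\in\mathcal T(G),\ \delta\in\mathbb R^k_{\ge0}\big\}.$$
This set depends only on $\mathcal T(G)$. Let $\widehat G$ be the graph obtained by identifying input $i$ with output $i$ for $i\le k$, and declaring all other vertices latent. Giving variance one to the last $p$ inputs and variance zero to the hidden vertices shows that
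$$\mathcal A(G)\subseteq\mathcal M(\widehat G). \tag{2}$$

No move enlarges $\mathcal M(\widehat G)$. For deletions, set weights to zero. When $u\to v\to u'$ is shortened, the noise of $v$ is absorbed into that of $u'$. For reversals, use Lemma 9.

**From models to networks.** Given $\mathcal G$ and $P\subseteq L$, construct a network $G_P$ as follows.

- Each observed vertex $o$ becomes an input $o^+$ and an output $o^-$.
- Each latent vertex $h$ becomes an edge $h^-\to h^+$.
- Each edge $u\to v$ becomes $u^+\to v^-$.
- Each $h\in P$ receives a further input, with an edge to $h^-$.

We add isolated inputs whenever a fixed number of inputs is needed.

The weight of $h^-\to h^+$ can be absorbed into the weights entering $h^-$. The noises of $h^-$, $h^+$ and the further input add up to one noise at $h^+$. Hence $\mathcal M(\widehat{G_P})\subseteq\mathcal M(\mathcal G)$. Conversely, $\mathcal A(G_P)$ contains every pair of $\mathcal G$ whose latent variances vanish outside $P$.

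**Few noises suffice.** Put $d=k(k+1)/2$. By Carathéodory's theorem for cones, $\sum_h\phi_hs_h^\top s_h$ is a non-negative combination of at most $d$ of its terms. Therefore
$$\mathcal M(\mathcal G)=\bigcup_{|P|\le d}\mathcal A(G_P).$$
By Theorem 12, this union has at most $q=q(k+d,k)$ different terms. Choose one $P$ for each, and let $P^*$ be their union. Then $|P^*|\le qd$ and $\mathcal A(G_{P^*})=\mathcal M(\mathcal G)$.

**Reduction.** Let $G'$ be the output of Algorithm 1 on $G_{P^*}$. By (2),
$$\mathcal M(\mathcal G)=\mathcal A(G')\subseteq\mathcal M(\widehat{G'})\subseteq\mathcal M(\widehat{G_{P^*}})\subseteq\mathcal M(\mathcal G).$$
So $\widehat{G'}$ is equivalent to $\mathcal G$. It has no parallel edges, and any loops at observed vertices can be subdivided without changing the model. We may therefore take
$$N(k)=n(k+qd,k)+qd+k .$$
If $\mathcal G$ is acyclic, no reversal occurs, and the other moves create no cycle in $\widehat{G'}$. ∎

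### A.8 Proposition 14

The *target set* of a latent vertex $h$ consists of the observed vertices that it reaches by paths with latent interior. It contains the support of $s_h$, with equality at generic weights.

Let $S\subseteq O$ with $|S|\ge2$. We claim that $S$ lies in a target set if and only if $\mathcal M(\mathcal G)$ contains a pair with $\Omega=u^\top u$ for a row $u$ whose support contains $S$.

For the forward direction, take generic weights and set all variances except $\phi_h$ to zero. For the converse, every $\Omega$ in the model is a sum of positive semidefinite matrices, each supported on a singleton or a target set. This persists under limits, since the traces bound the summands. If $\Omega$ has rank one, every summand is a multiple of it, which proves the claim.

Thus the model determines the maximal target sets of size at least two. For any family of $\lfloor k/2\rfloor$-subsets of $O$, take one latent source per member, with that member as its children. These $2^m$ graphs are pairwise inequivalent, and any graph equivalent to the one for the full family has at least $m$ latent vertices. ∎

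## Appendix B. Additional Theoretical Results

### B.1 Ladders

Consider $\rho$ disjoint paths, called *strands*. An *ear of type $(i,j)$*, for $i\ne j$, is a path from strand $i$ to strand $j$ with no interior vertex on a strand. A *ladder* consists of the strands and disjoint ears numbered $1,\dots,t$. Each strand has marked edges numbered $0,\dots,t$ in order, and both ends of ear $m$ lie between the marked edges $m-1$ and $m$ of their strands.

**Lemma 16 (Ladders).** *Let $\Gamma$ be a set of types, and let $\preceq$ be its reflexive and transitive closure. Suppose that the ears of a ladder run through a list of $\Gamma$ repeated $8\rho^3$ times. Then every matrix $Z$ with $Z_{ij}=0$ for $i\not\preceq j$ is a transfer matrix from the starts of the strands to their ends. The ladder has at most $8\rho^5$ ears.*

*Proof.* Give unmarked strand edges weight one. Marked edges then apply arbitrary diagonal matrices, and an ear of type $(i,j)$ applies an arbitrary *addition* $x_j\leftarrow x_j+\tau x_i$. Taking $\tau=0$ skips the ear. It suffices to compute $x\mapsto xZ$ with diagonal matrices and at most $8\rho^3$ additions of types in $\Gamma$.

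First allow all types $i\preceq j$. Process the equivalence classes $J$ of $\preceq$ in reverse topological order. Replace $x_J$ by $x_JZ_{JJ}$, and then add the contributions of the earlier classes, whose values are still unchanged. Row and column elimination diagonalizes $Z_{JJ}$, even if it is singular, with at most $2|J|^2$ additions. So at most $2\rho^2$ additions are used in total.

Now simulate one addition along a simple path $i=i_0,\dots,i_l=j$ in $\Gamma$, where $l\ge2$. Add $\tau x_{i_0}$ to $x_{i_1}$, then $x_{i_1}$ to $x_{i_2}$, and so on up to $x_j$. Undo all but the last step in reverse order. This adds $\tau x_i+x_{i_1}+\dots+x_{i_{l-1}}$ to $x_j$. Repeating it with $\tau=0$ and final coefficient $-1$ removes the unwanted terms. The cost is at most $4\rho$ additions. ∎

### B.2 Stable Intervals

**Lemma 17 (Stable Intervals).** *Let $\varphi$ map the subintervals of $\{1,\dots,p^{h+1}\}$ to $\{0,\dots,h\}$, monotonically under inclusion in either direction. Then some $p$ consecutive intervals all have the same value as their union.*

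*Proof.* Cut the whole interval into $p$ equal parts. If some part has a different value, continue with that part. The value can change at most $h$ times. ∎

### B.3 Path Reversal

**Lemma 18 (Path Reversal).** *Let all inputs and outputs of $G$ have degree one, and let $R$ be a family of disjoint input–output paths. Let $G^R$ be obtained by reversing them, so that their ends exchange roles. If $e$ is redundant in $G^R$, then it is redundant in $G$ after reversing some disjoint cycles.*

*Proof.* A transfer matrix $M$ defines the subspace $\{(x,xM)\}$ of possible values at the inputs and outputs. Let $\operatorname{Gr}(G)$ be the closure of the set of these subspaces in the real Grassmannian. Matrices form an open chart of the Grassmannian, so $\operatorname{Gr}(G)$ and $\mathcal T(G)$ determine each other once the inputs are specified.

The substitution leading to (1) applies equally to paths, and does not change the values at their ends. Hence $\operatorname{Gr}(G^R)=\operatorname{Gr}(G)$.

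In $G^R$, the square submatrix from the new inputs to the new outputs is generically invertible. The same holds in $G^R-e$, since $e$ is redundant. By Menger's theorem, $G^R-e$ contains disjoint paths $R'$ joining these two sets. Put $G'=(G^R)^{R'}$. Then
$$\operatorname{Gr}(G'-e)=\operatorname{Gr}(G^R-e)=\operatorname{Gr}(G^R)=\operatorname{Gr}(G'),$$
so $e$ is redundant in $G'$.

Finally, $G$ and $G'$ are orientations of one graph with the same in-degrees. In $G$, the edges on which they differ have equal in-degree and out-degree at every vertex. This degree is at most one by Definition 2, so these edges form disjoint cycles. ∎

### B.4 One-Way Corridors

**Lemma 19 (One-Way Corridors).** *Put $p=8w^5+3$ and $\ell(w)=p^{(w^2+1)(w+1)}$. Let the hidden vertices of a network be partitioned into $W_1,\dots,W_\ell$. Suppose that:*

- *inputs and outputs have degree one, and are attached to $W_1$ and $W_\ell$ respectively;*
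- *every other edge lies in a part or leads to the next part;*
- *every part contains a vertex of degree at least three, and is crossed by at most $w$ edge-disjoint paths.*

*Then the network has a redundant edge. The parts may contain cycles.*

*Proof.* **Choosing an interval.** Apply Lemma 17 to the largest number of edge-disjoint paths crossing an interval of parts. We obtain $p^{w^2+1}$ consecutive intervals with the same value $\rho\le w$ as their union. Fix $\rho$ disjoint strands crossing that union.

Apply Lemma 17 again, now to unions of these intervals and to the number of ear types they contain. We obtain consecutive intervals $J_0,\dots,J_{p-1}$, each with the same set $\Gamma$ of ear types as their union $J$. The largest number of paths crossing each $J_t$ is still $\rho$. By substitution, we may work in the piece on $J$.

**Factoring the transfer matrix.** By Menger's theorem, there is a set $X$, consisting of the inputs and some vertices of $J_0$, with exactly $\rho$ leaving edges. Strand $i$ uses one of them, $c_i$, and never re-enters $X$. Symmetrically, there is a set $Y$, consisting of the outputs and some vertices of $J_{p-1}$, with exactly $\rho$ entering edges $c_i'$. No strand leaves $Y$.

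Split each walk at its first exit from $X$ and its last entry into $Y$. At generic weights, this gives $M=EZD$. Here $E$ depends only on edges inside $X$, $D$ depends only on edges inside $Y$, and $Z_{ij}$ sums the walks starting with $c_i$ and ending with $c_j'$. Whenever such a walk passes from one strand to another, it contains an ear between them. Hence $Z_{ij}=0$ unless $i\preceq j$.

**Rebuilding the middle factor.** Keep only the edges inside $X$, the edges inside $Y$, the strands, and at most one ear in each of $J_2,\dots,J_{p-2}$. Every type in $\Gamma$ is available in each of these $8w^5$ intervals. We can thus form the ladder of Lemma 16, marking the strand edges between consecutive intervals.

No kept edge enters $X$ or leaves $Y$. So the subnetwork realizes $EZ'D$ for every $Z'$ supported on $\preceq$, and in particular realizes $M$. In $J_1$, only strand edges were kept. A vertex of degree at least three in $J_1$ has therefore lost an edge, and this edge is redundant. ∎
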